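# A FINITE-SAMPLE SANOV THEOREM AND THE ERROR EXPONENT OF kNN MEDIAN REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H_n$ be the mean absolute error, given the sample, of the Euclidean kNN estimate of the conditional median of $Y$ given $X\in R^d$. Chen and Zhao gave conditions under which $P(H_n\ge\varepsilon)=O(e^{-Ck})$, and asked whether $O(e^{-cn})$ is possible for unbounded $Y$. We prove a finite-sample Sanov theorem for Vapnik–Chervonenkis classes. It has no covering-number factor, and it resolves sets of mass of order $\log n/n$. It bounds $P(H_n\ge\varepsilon)$ from both sides by minimum entropy problems, provided only that $X$ gives no mass to spheres and $k$ is large compared with $d\log n$.

Suppose further that the median is unique and integrable, $k/n\to0$ and $k/\log n\to\infty$. We find a necessary and sufficient condition for the rate $O(e^{-cn})$, which some unbounded responses satisfy. For unbounded $Y$ with integrable conditional quantiles we also give an explicit lower bound for $-\log P(H_n\ge\varepsilon)$. It has the right order when the law of $X$ is doubling. It is asymptotically exact when $d=1$, the median is bounded and the noise is independent of $X$.

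## § 1. Introduction and Main Results

Let $(X,Y)$ be a random vector in $R^d\times R^1$ with distribution $\mu$. Write $Q$ for the distribution of $X$, $F(\cdot|x)$ for the conditional distribution of $Y$, and $\xi(x)$ for a measurable choice of its median. We observe $n$ independent copies of $(X,Y)$, with empirical distribution $\mu_n$. For $1\le k<n$, the kNN estimate $\xi_n(x)$ is the sample median of the responses at the $k$ sample points nearest to $x$ in Euclidean distance. Its mean absolute error given the sample is

$$H_n=\int|\xi_n(x)-\xi(x)|\,dQ(x).\tag{1}$$

Chen and Zhao [1] considered sequences $k=k_n$ with

$$k_n/n\to0,\qquad \log n/k_n\to0.\tag{2}$$

They assumed a unique median, a regular density for $X$, weak continuity of $F(\cdot|x)$, and an integrable envelope for two conditional quantiles. They proved that for every $\varepsilon>0$ there is $C>0$ with

$$P(H_n\ge\varepsilon)=O(e^{-Ck_n}),\tag{3}$$

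and showed by an example that the speed $k_n$ cannot be raised in general. For the kNN mean of a bounded response, Beck [2] had obtained a bound of the stronger form

$$P(H_n\ge\varepsilon)=O(e^{-cn}),\qquad c=c(\varepsilon)>0.\tag{4}$$

His conditions on $X$ were weakened by Zhao [3] and removed by Devroye, Györfi, Krzyżak and Lugosi [4]. It is asked in [1] whether the kNN median can satisfy (4) when $Y$ is unbounded.

Behind this question is the problem of finding the rate for a given distribution. Later work treats consistency with unbounded responses [4, 5], deviations at a single query under heavy tails [6], and large deviations of the volumes of kNN balls [7], but it does not give this rate.

The natural tool is Sanov's theorem. Its asymptotic forms [8, 9], however, see only the speed $n$ and sets of fixed mass, whereas the estimate depends on sets of mass $k/n$. Finite-sample forms obtained by covering carry a factor exponential in the number of cells, which can exceed the reciprocal of the probability sought. Our first theorem removes this factor.

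Let $\mathscr C$ be a countable class of Borel sets in a Polish space. Let $s(N)$ be the largest number of subsets that it cuts from $N$ points. For distributions $\nu,\nu'$ put

$$\Delta(\nu,\nu')=\sup_{C\in\mathscr C}\left|\sqrt{\nu(C)}-\sqrt{\nu'(C)}\right|,\qquad D(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu,$$

with $D(\nu)=\infty$ unless $\nu\ll\mu$. For a set $\Gamma$ of distributions, let $\Gamma^\rho$ consist of those $\nu$ with $\Delta(\nu,\nu')\le\rho$ for some $\nu'\in\Gamma$.

**Theorem 1.** *Let $\mu_n$ be the empirical distribution of $n$ independent observations from an arbitrary distribution $\mu$. Let $0<\eta\le\frac12$ and*

$$\rho=6\left\{\frac{\log(16n^2s(2n))}{\eta n}\right\}^{1/2}.\tag{5}$$

*For every $\Gamma$ such that $\{\mu_n\in\Gamma\}$ is measurable,*

$$P(\mu_n\in\Gamma)\le\exp\Big\{-(1-\eta)\,n\inf_{\nu\in\Gamma^\rho}D(\nu)\Big\}.\tag{6}$$

*Conversely, for every distribution $\nu$,*

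$$P(\Delta(\mu_n,\nu)\le\rho)\ge\tfrac14e^{-(n+1)D(\nu)}.\tag{7}$$

The main point is (6); inequality (7) is the usual change of measure. For a Vapnik–Chervonenkis class and fixed $\eta$, $\rho^2$ has order $\log n/n$. This order cannot be lowered in general (§ 3, Remark 5).

Csiszár [10] proved a bound without a factor for convex $\Gamma$, by conditioning on the event and passing to a marginal. We dispense with convexity by conditioning on a part of the sample as well, a device known from correlation rounding [11, 12], and then using the symmetrization of Vapnik and Chervonenkis [13]. Entropy approximations for other nonlinear problems were developed by Chatterjee and Dembo [14].

We return to regression and assume:

1°. *Every sphere in $R^d$ has $Q$-measure zero.*

This holds if $X$ has a density. It can always be arranged by adjoining an independent uniform coordinate to $X$. Balls are closed unless stated otherwise.

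Put $h=k/n$. For a distribution $\nu\ll\mu$, let $B_x$ be the smallest ball centered at $x$ with $\nu(B_x\times R^1)=h$. Define

$$\nu^x(J)=\nu(B_x\times J)/h,$$

$$M_x=\{t:\ \nu^x((-\infty,t])\ge\tfrac12-\delta,\ \ \nu^x([t,\infty))\ge\tfrac12-\delta\}.$$

Thus $M_x$ is the compact interval of approximate medians of $\nu^x$. Put

$$H^+(\nu)=\int\max_{t\in M_x}|t-\xi(x)|\,dQ(x),\qquad H^-(\nu)=\int\min_{t\in M_x}|t-\xi(x)|\,dQ(x),$$

$$\underline I_n=n\inf\{D(\nu):H^+(\nu)\ge\varepsilon\},\qquad \overline I_n=n\inf\{D(\nu):H^-(\nu)\ge\varepsilon\}.$$

**Theorem 2.** *There is an absolute constant $K$ with the following property. Suppose that* 1° *holds, $0<\eta\le\frac12$, $0<\delta<\frac14$, and*

$$\eta\delta^2k\ge Kd\log n.\tag{8}$$

*Then for every $\varepsilon>0$,*

$$\tfrac14\exp\{-(1+n^{-1})\overline I_n\}\le P(H_n\ge\varepsilon)\le\exp\{-(1-\eta)\underline I_n\}.\tag{9}$$

Nothing is assumed about $Y$. Under (2), both $\eta$ and $\delta$ may tend to zero. As in a large deviation principle, the two bounds involve an outer and an inner version of one constraint. We do not claim that they always agree.

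For the remaining theorems we also assume:

2°. *The median $\xi(x)$ is unique for $Q$-almost all $x$, and $E|\xi(X)|<\infty$.*

Let $\Pi$ be a finite subset of the support of $\mu$, and let $O\subset R^d$ be open. Put $y_{\Pi,O}(x)=|y|$ if there is $(x',y)\in\Pi$ such that $x'$ is strictly nearer to $x$ than the complement of $O$ and than the first coordinates of all other points of $\Pi$. Otherwise put $y_{\Pi,O}(x)=0$. Define

$$\omega(r)=\sup_\Pi\int y_{\Pi,\{\|x\|>r\}}\,dQ.\tag{10}$$

Call $Y$ *locally bounded* if it is essentially bounded on $\{\|X\|\le r\}$ for every $r$.

**Theorem 3.** *Under* 1° *and* 2°*, the following are equivalent.*

(i) *For some sequence with $k_n/n\to0$,* (4) *holds for every $\varepsilon>0$.*

(ii) *For every sequence satisfying* (2)*,* (4) *holds for every $\varepsilon>0$.*

(iii) *$Y$ is locally bounded, and $\omega(r)\to0$ as $r\to\infty$.*

The selected point in (10) satisfies $\|x'\|\le2\|x\|$. Hence $\omega(r)\to0$ whenever

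$$x\mapsto\sup\{|y|:(x',y)\in\operatorname{supp}\mu,\ \|x'\|\le2\|x\|\}$$

is $Q$-integrable. For example, let $X$ be standard normal, and let $Y$ be a nonconstant polynomial of $X$ plus independent uniform noise. Then (4) holds, so the answer to the question in [1] is affirmative. On the other hand, if $X$ is bounded, then (iii) holds only for bounded $Y$.

The last theorem treats the speeds between $k_n$ and $n$. Let $q_\theta(x)$ be the smallest $t\ge0$ with $P(|Y|>t\,|\,X=x)\le\theta$. We assume:

3°. *$Eq_\theta(X)<\infty$ for every $\theta\in(0,1)$.*

This follows from $E|Y|<\infty$. Under 2° it also holds whenever $Y-\xi(X)$ is independent of $X$, however heavy its tails.

For $0<u<1$, let $S(x,u)$ be the smallest ball centered at $x$ of $Q$-measure $u$. Define

$$p_\varepsilon(u)=\sup_{x\in\operatorname{supp}Q}P\big(X\in S(x,u),\ |Y|>\varepsilon/u\big),$$

$$R_n(\varepsilon)=\inf_{0<u<1}\left\{nu+\frac{k_n}2\log^+\frac{k_n}{n\,p_\varepsilon(u)}\right\}.\tag{11}$$

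The first term is the cost of emptying a ball of mass $u$. The second is the cost of placing $k_n/2$ large responses in it. Call the model *additive* if $\xi$ is bounded and $Y-\xi(X)$ is independent of $X$.

**Theorem 4.** *Suppose that* 1°*,* 2°*,* 3° *and* (2) *hold, and that $Y$ is unbounded. Then for every $\varepsilon>0$ we have $R_n(\varepsilon)/k_n\to\infty$, $R_n(\varepsilon)/n\to0$, and*

$$-\log P(H_n\ge\varepsilon)\ge(1-o(1))R_n(\varepsilon).\tag{12}$$

*The reverse bounds*

$$-\log P(H_n\ge\varepsilon)\le(1+o(1))R_n(\kappa\varepsilon)\le(\kappa+o(1))R_n(\varepsilon)\tag{13}$$

*hold in each of the following cases.*

(a) *$Q$ is doubling: $Q(B(x,3r))\le\kappa Q(B(x,r))$ for all $x\in\operatorname{supp}Q$ and $r>0$.*

(b) *The model is additive, $X$ has a density, and $\kappa=2^d$.*

(c) *The model is additive, $d=1$, and $\kappa=1$.*

Case (a) places no further restriction on how $Y$ depends on $X$. In all three cases the proof shows that $\underline I_n$ and $\overline I_n$ have the same order, and in case (c) that they are asymptotically equal.

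The proofs occupy § 2. Explicit rates and some complements follow in § 3.

## § 2. Proofs of the Theorems

**(I) Preliminaries.**

**1.** Draw $l$ items without replacement from a population in which a proportion $p$ is marked. Let $\hat p$ be the marked proportion of the draw. Then

$$P\big(|\sqrt{\hat p}-\sqrt p|\ge\tau\big)\le2e^{-l\tau^2}.\tag{14}$$

Indeed, the relative entropy bound for binomial tails remains valid without replacement [15, Theorems 1 and 4]. The relative entropy of a Bernoulli($a$) law with respect to a Bernoulli($p$) law is at least $(\sqrt a-\sqrt p)^2$.

**2.** Let $g=d\nu/d\mu$ and $\psi(g)=g\log g-g+1$. Then $D(\nu)=D_-+D_+$, where

$$D_-=\int\psi(g\wedge1)\,d\mu,\qquad D_+=\int\psi(g\vee1)\,d\mu.$$

The function $g\mapsto\psi(g\wedge1)$ is convex and nonincreasing. Hence, for $\sigma\le1$,

$$\nu(C)\le\sigma\mu(C)\quad\Longrightarrow\quad D_-\ge\psi(\sigma)\mu(C).\tag{15}$$

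For $\lambda\ge0$ we have $\psi(g\vee1)\ge\lambda g-e^\lambda$. Hence

$$\nu(C)\ge ah,\ \ \mu(C)\le he^{-\lambda}\quad\Longrightarrow\quad\int_C\psi(g\vee1)\,d\mu\ge(a\lambda-1)h.\tag{16}$$

**3.** Besicovitch's theorem [16, Theorem 2.7] gives a constant $\gamma=\gamma(d)$ with the following property. If a ball is centered at each point of a bounded set, then a countable subfamily covers the set, with no point of $R^d$ in more than $\gamma$ of its members. We treat unbounded sets by exhaustion.

Assume 1°. A subfamily of this kind whose members all contain $z$ has at most $\gamma$ members. Therefore $Q\{x:z\in S(x,u)\}\le\gamma u$. By Fubini's theorem, every finite measure $\beta$ on $R^d$ satisfies

$$u^{-1}\int\beta(S(x,u))\,dQ(x)\le\gamma\,\beta(R^d).\tag{17}$$

For $0\le f\in L^1(Q)$ put $A_uf(x)=u^{-1}\int_{S(x,u)}f\,dQ$. The family $\{A_uf\}$ is uniformly integrable, by (17) and the inequality $A_uf\le c+A_u(f-c)^+$. Also $A_uf\to f$ almost everywhere as $u\to0$ [16, Corollary 2.14].

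**4.** Let $J,J'$ range over the closed half-lines and $R^1$. Suppose that $B$ and $B'$ are balls centered at $x$ with $\nu(B\times R^1)=\nu'(B'\times R^1)=h$. Use them to define $\nu^x$ and $\nu'^x$. As the balls are nested,

$$|\nu'(B'\times J)-\nu'(B\times J)|\le|h-\nu'(B\times R^1)|.$$

Consequently

$$|\nu^x(J)-\nu'^x(J)|\le\frac2h\sup_{J'}|\nu(B\times J')-\nu'(B\times J')|.\tag{18}$$

If $\sqrt{\nu(\cdot)}$ and $\sqrt{\nu'(\cdot)}$ differ by at most $\rho\le\sqrt h$ on these sets, the right side is at most $6\rho/\sqrt h$.

**5.** Fix $r>0$. The balls that are centered in $\operatorname{supp}Q$, have radius at least 1, and meet $B(0,r)$ have $Q$-measure bounded away from zero. A similar fact is used in [1].

To see this, take a sequence of such balls, with centers $x_j$, and pass to a subsequence. If $x_j\to x$, the balls eventually contain $B(x,\frac12)$, which has positive measure. Otherwise we may suppose that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to v$. Then $\|x_j\|-\|x_j-z\|\to\langle z,v\rangle$. So every point of the open half-space $\{z:\langle z,v\rangle>r\}$ eventually lies in the balls. This half-space contains some $x_j$ and therefore has positive measure. Fatou's lemma completes the argument.

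**(II) Proof of Theorem 1.**

We begin with any exchangeable sequence $Z_1,\dots,Z_N$. Let $1\le l\le N/2$ and

$$\tau^2=\log(4N^2s(N))/l.$$

Denote by $\pi,\pi',\pi''$ the empirical distributions of the whole sequence, of the block $b=(Z_1,\dots,Z_l)$, and of the remaining variables. Put $\nu_b=E(\pi''|b)$ and

$$G=\{\Delta(\pi',\pi)\le\tau,\ \ \Delta(\pi'',\pi)\le\tau\}.$$

An independent uniform permutation leaves the law of the sequence unchanged. Given the unpermuted points, the two blocks are samples without replacement, each of size at least $l$. At most $s(N)$ subsets need to be considered. Thus (14) gives

$$P(G^c)\le4s(N)e^{-l\tau^2}=N^{-2}.$$

Call $b$ *good* if $P(G^c|b)\le1/N$. By Markov's inequality,

$$P(b\text{ is good})\ge1-1/N.\tag{19}$$

The function $a\mapsto(\sqrt a-\sqrt c)^2$ is convex, and $\pi'$ is determined by $b$. So for good $b$, Jensen's inequality gives

$$\Delta^2(\nu_b,\pi')\le E\{\Delta^2(\pi'',\pi')|b\}\le4\tau^2+1/N\le9\tau^2.\tag{20}$$

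To prove (6), we may suppose that $P(\mu_n\in\Gamma)>0$. If $\eta n<4$, then $\rho>1$ and $\mu\in\Gamma^\rho$, so there is nothing to prove. Otherwise take $N=n$ and $l=\lfloor\eta n\rfloor-1$. Then $\eta n/2\le l\le n/2$ and $4\tau\le\rho$.

Let $P^*$ be the law of the sample conditioned on $\{\mu_n\in\Gamma\}$. It is exchangeable, and we apply the preceding argument to it. Almost every good $b$ has a completion that lies in $G$ and satisfies $\pi\in\Gamma$. By (20) and the triangle inequality, $\nu_b\in\Gamma^\rho$ for such $b$.

Write $D(\cdot\|\cdot)$ for relative entropy. It obeys the chain rule, is superadditive with respect to a product reference measure, and is convex. Using these properties in turn,

$$-\log P(\mu_n\in\Gamma)=D(P^*\|\mu^{\otimes n})\ge E^*D\big(P^*(\cdot|b)\,\|\,\mu^{\otimes(n-l)}\big)\ge(n-l)E^*D(\nu_b).$$

By (19), the right side is at least $(n-l)(1-1/n)\inf_{\Gamma^\rho}D$. Since

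$$(n-l)(1-1/n)\ge n-l-1\ge(1-\eta)n,$$

we obtain (6).

For (7), apply (19) and (20) to $N=2n$ independent observations from $\nu$, with $l=n$. Now $\nu_b=\nu$ and $3\tau\le\rho$. So the event $\{\Delta(\mu_n,\nu)\le\rho\}$ has probability $p\ge1-1/(2n)$ under $\nu^{\otimes n}$. If $q$ is its probability under $\mu^{\otimes n}$, the data processing inequality gives

$$nD(\nu)\ge p\log(1/q)-\log2.$$

As $1/p\le1+1/n$, (7) follows. ∎

**(III) Proof of Theorem 2.**

Consider the sets $B\times J$, where $B$ is a ball and $J$ is a closed half-line or $R^1$. Let $\mathscr C$ consist of those with rational parameters. Each of the other sets is a pointwise limit of members of $\mathscr C$, so $\Delta$ is also the supremum over all of them.

Balls have Vapnik–Chervonenkis dimension $d+1$, and hence $s(N)\le2N(N+1)^{d+1}$. For a suitable absolute constant $K$, (5) and (8) therefore give $6\rho\le\delta\sqrt h$.

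Call a sample *regular* if, for $Q$-almost every $x$, its distances from $x$ are distinct. By 1° and Fubini's theorem, almost every sample is regular.

Suppose that a regular sample satisfies $\Delta(\mu_n,\nu)\le\rho$, where $\nu\ll\mu$. By (I) 4, for almost every $x$ the empirical distribution of the $k$ selected responses differs from $\nu^x$ by at most $\delta$ on every closed half-line. Hence $\xi_n(x)\in M_x$, and

$$H^-(\nu)\le H_n\le H^+(\nu).\tag{21}$$

Let $\Gamma$ be the set of empirical distributions of regular samples with $H_n\ge\varepsilon$. By (21), every $\nu\in\Gamma^\rho$ of finite entropy satisfies $H^+(\nu)\ge\varepsilon$. So (6) gives the upper bound in (9). The lower bound follows from (7) and (21), applied to each $\nu$ with $H^-(\nu)\ge\varepsilon$. ∎

**(IV) A reduction.**

From now on 1° and 2° hold. When $k_n$ satisfies (2), we take

$$\eta=\delta=(Kd\log n/k_n)^{1/3}.$$

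This tends to zero, so Theorem 2 applies for large $n$. For $\nu\ll\mu$ put

$$T(x)=\max_{t\in M_x}|t|,\qquad C_x=B_x\times\{y:|y|\ge T(x)\}.$$

By the definition of $M_x$,

$$\nu(C_x)\ge(\tfrac12-\delta)h\ge h/4.\tag{22}$$

Suppose that, along a sequence of values of $n$, distributions $\nu=\nu_n$ satisfy $D(\nu)\to0$ and $H^+(\nu)\ge\varepsilon$. We claim that there are sets $V_n$ with

$$Q(V_n)\to0,\qquad\liminf_n\int_{V_n}T\,dQ\ge\varepsilon.\tag{23}$$

Put $v_n(x)=h^{-1}|\nu-\mu|(S(x,h)\times R^1)$. By (17) and Pinsker's inequality,

$$\int v_n\,dQ\le\gamma\sqrt{2D(\nu)}\to0.$$

By (18), $|\nu^x(J)-\mu^x(J)|\le2v_n(x)$. By (I) 3, $\mu^x(J)\to F(J|x)$ almost everywhere, simultaneously for all closed half-lines with rational endpoints.

If $t_1<\xi(x)<t_2$, uniqueness of the median gives

$$F((-\infty,t_1]|x)<\tfrac12,\qquad F([t_2,\infty)|x)<\tfrac12.$$

It follows that $e_n(x)=\max_{t\in M_x}|t-\xi(x)|$ tends to zero almost everywhere along any subsequence on which $v_n$ does. Hence $e_n\to0$ in $Q$-measure.

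Take $V_n=\{e_n>1\}$. Then $Q(V_n)\to0$, and

$$\varepsilon\le\int(e_n\wedge1)\,dQ+\int_{V_n}|\xi|\,dQ+\int_{V_n}T\,dQ.$$

The first two terms tend to zero. This proves (23).

**(V) Proof of Theorem 3.**

Clearly (ii) implies (i).

*(iii) implies (ii).* By Theorem 2 it suffices to show that $\liminf\underline I_n/n>0$. If this fails, we obtain distributions $\nu$ as in (IV). Choose $r$ with $4e\,\omega(r)<\varepsilon$, and let

$$U=\{x:B_x\cap B(0,r)=\emptyset\}.$$

We compare the estimate with a single nearest neighbor in a thinned sample, as is done in the study of bagging [17]. Let $\Pi$ be a Poisson process with intensity $\nu/h$. Almost surely it is a finite subset of $\operatorname{supp}\mu$.

By (22), with probability $e^{-1}\nu(C_x)/h\ge1/(4e)$, the process has exactly one point in $B_x\times R^1$ and that point lies in $C_x$. For $x\in U$ this implies $y_{\Pi,\{\|x\|>r\}}(x)\ge T(x)$. Taking expectations and integrating,

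$$\int_UT\,dQ\le4e\,\omega(r)<\varepsilon.\tag{24}$$

Next, $Q(B_x)\le h+\sqrt{2D(\nu)}\to0$ uniformly in $x$. By (I) 5, for large $n$ every ball $B_x$ with $x\in\operatorname{supp}Q\setminus U$ has radius less than 1. It then lies in $B(0,r+2)$. Since $Y$ is locally bounded and $\nu\ll\mu$, $T$ is bounded on $\operatorname{supp}Q\setminus U$ by a constant independent of $n$. Together with (24), this contradicts (23).

*(i) implies (iii).* We first show that (i) implies

$$\lim_{u\to0}\ \sup\left\{\int y_{\Pi,O}\,dQ:\ Q(O)\le u\right\}=0,\tag{25}$$

where the supremum is over both $\Pi$ and $O$.

Suppose that the limit exceeds $3\varepsilon>0$. Let $u$ be so small that the integral of $|\xi|$ over any set of measure at most $u$ is less than $\varepsilon$. Choose $\Pi$ and $O$ with $Q(O)\le u$ and $\int y_{\Pi,O}\,dQ>3\varepsilon$.

Let $V_a\subset O$ be the set of $x$ for which a point of $\Pi$ is selected and all the strict inequalities in its selection hold with margin greater than $2a$. By monotone convergence, there is $a\in(0,\varepsilon)$ with $\int_{V_a}y_{\Pi,O}\,dQ>3\varepsilon$.

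Assign $k_n$ of the observations to each point of $\Pi$. Consider the event that each of them falls within distance $a$ of its assigned point, while all other observations have $X_i\notin O$. Since $\Pi\subset\operatorname{supp}\mu$, its probability is at least $c_0^{k_n}(1-u)^n$, with $c_0>0$ independent of $n$.

On this event, the neighbors of any $x\in V_a$ are exactly the observations assigned to the selected point. Thus $|\xi_n|\ge y_{\Pi,O}-a$ on $V_a$, and $H_n\ge\varepsilon$. As $k_n/n\to0$,

$$\liminf_n n^{-1}\log P(H_n\ge\varepsilon)\ge\log(1-u).$$

Since $u$ can be arbitrarily small, this contradicts (i). So (25) holds, and in particular $\omega(r)\to0$.

If $Y$ is not locally bounded, there are points $(x_j,y_j)\in\operatorname{supp}\mu$ with $x_j\to x_0\in\operatorname{supp}Q$ and $|y_j|\to\infty$. Let $O$ be the open ball of radius $4a$ about $x_0$. By 1°, $Q(O)$ is arbitrarily small when $a$ is small. For $\Pi=\{(x_j,y_j)\}$ and large $j$,

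$$\int y_{\Pi,O}\,dQ\ge|y_j|\,Q(B(x_0,a))\to\infty.$$

This contradicts (25). ∎

**(VI) Proof of the first part of Theorem 4.**

Since $Y$ is unbounded, $p_\varepsilon(u)>0$ for every $u$. For fixed $u$, the logarithmic term in (11) therefore vanishes for large $n$. Hence $R_n(\varepsilon)=o(n)$.

For every $\theta$ we have $p_\varepsilon(u)\le\theta u+Q(q_\theta>\varepsilon/u)$. So 3° gives $p_\varepsilon(u)=o(u)$ as $u\to0$. If $nu=O(k_n)$, the logarithm in (11) thus tends to infinity. Hence $R_n(\varepsilon)/k_n\to\infty$.

By Theorem 2, (12) follows if $\liminf\underline I_n/R_n(\varepsilon)\ge1$. Suppose not. Then along a subsequence there are distributions $\nu$ with

$$H^+(\nu)\ge\varepsilon,\qquad nD\le cR_n(\varepsilon),\tag{26}$$

where $D=D(\nu)$ and $c<1$ is fixed. In particular $D\to0$, so (23) holds.

Fix $\zeta>0$. Choose $L>\gamma$ with $\psi(\gamma/L)\ge1/(1+\zeta)$, and then $\lambda$ with $\lambda/4-1\ge\gamma L/\zeta$. Divide $R^d$ into

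$$W_1=\{x:Q(B_x)>Lh\},\qquad W_2=\{x\notin W_1:\mu(C_x)\le he^{-\lambda}\},$$

and the remaining set $W_3$.

Take balls $B_{x_j}$ with centers in $W_1$ and overlap at most $\gamma$, and let $O$ be their union. Then

$$\nu(O\times R^1)\le\sum_jh\le L^{-1}\sum_jQ(B_{x_j})\le(\gamma/L)Q(O).$$

By (15), $Q(O)\le(1+\zeta)D_-$.

If the centers lie in $W_2$ instead, (16) and (22) give

$$Q(O)\le\sum_jLh\le\frac L{\lambda/4-1}\sum_j\int_{C_{x_j}}\psi(g\vee1)\,d\mu\le\zeta D_+.$$

Put $u_0=D_-+\zeta D$. We apply these two bounds first to Besicovitch covers and then to single balls, and obtain

$$Q(W_1\cup W_2)\le u_0,\qquad Q(B_x)\le u_0\quad(x\in W_1\cup W_2).\tag{27}$$

Now let $x\in W_3$ and $\theta=e^{-\lambda}/(2L)$. Then

$$2\theta Lh<\mu(C_x)\le\theta Lh+Q\big(B_x\cap\{q_\theta\ge T(x)\}\big).$$

Up to a null set, $B_x\subset S(x,Lh)$. It follows that $T(x)\le\theta^{-1}A_{Lh}q_\theta(x)$. By 3° and (I) 3, the functions on the right are uniformly integrable. Hence $\int_{V_n\cap W_3}T\,dQ\to0$, and (23) yields

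$$\int_{W_1\cup W_2}T\,dQ>\frac\varepsilon{1+\zeta}\qquad\text{for large }n.\tag{28}$$

Put $u=(1+\zeta)u_0$, which lies in $(0,1)$ for large $n$. By (27) and (28), some $x\in(W_1\cup W_2)\cap\operatorname{supp}Q$ satisfies $T(x)>\varepsilon/u$. By (27) again, $B_x\subset S(x,u)$. Therefore $\mu(C_x)\le p_\varepsilon(u)$.

Let $\lambda'=\log^+(h/p_\varepsilon(u))$. By (16) and (22),

$$D_+\ge\big((\tfrac12-\delta)\lambda'-1\big)h,$$

the case $\lambda'=0$ being trivial. Consequently

$$\frac{R_n(\varepsilon)}n\le u+\frac{h\lambda'}2\le(1+\zeta)(D_-+\zeta D)+\frac{D_++h}{1-2\delta}\le\big((1+\zeta)^2+o(1)\big)D+2h.$$

Since $nh=k_n=o(R_n(\varepsilon))$, this contradicts (26) when $\zeta$ is small. Thus (12) is proved.

**(VII) Proof of (13).**

For fixed $c\ge1$ and $cu<1$ we have $p_{c\varepsilon}(cu)\ge p_\varepsilon(u)$. Since $R_n(\varepsilon)=o(n)$, only small $u$ matter in (11). Hence

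$$R_n(c\varepsilon)\le cR_n(\varepsilon)\qquad\text{for large }n.\tag{29}$$

This gives the second inequality in (13).

For the first, fix $\varepsilon'>\varepsilon$. Let $u=u_n$ attain the infimum defining $R_n(\kappa\varepsilon')$ to within 1, so that $u\to0$. Put $t=\kappa\varepsilon'/u$ and $p=p_{\kappa\varepsilon'}(u)$. We shall find a level $t'$ and sets $A,V\subset O$ with two properties. First, each $x\in V$ is the center of a ball that contains $A$ and is contained in $O$. Second,

$$Q(O)\le u,\qquad\liminf_n t'Q(V)>\varepsilon,\qquad P(X\in A,\ |Y|>t')\ge c_1p,\tag{30}$$

where $c_1>0$ does not depend on $n$.

*Case* (a). Choose $z\in\operatorname{supp}Q$ so that the ball $S=S(z,u)=B(z,r)$ satisfies $P(X\in S,|Y|>t)\ge p/2$. Cover $S\cap\operatorname{supp}Q$ by balls $S(x,u/\kappa)$ centered in that set, with overlap at most $\gamma$. Their radii are at most $2r$, so they lie in $B(z,3r)$. By the doubling condition there are at most $\gamma\kappa^2$ of them. One of them, $A$, therefore satisfies

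$$P(X\in A,\ |Y|>t)\ge p/(2\gamma\kappa^2).$$

Take $V=A$ and $t'=t$, and let $O$ be the concentric ball of three times the radius.

*Cases* (b) *and* (c). Put $t'=t-2\sup|\xi|$. In an additive model, every Borel set $A$ satisfies

$$P(X\in A,\ |Y|>t')\ge p\,Q(A)/u.$$

In case (b), fix a Lebesgue point $z$ at which the density is positive, and take

$$O=S(z,u)=B(z,r),\qquad A=B(z,\zeta r),\qquad V=B(z,(1-\zeta)r/2).$$

Then $Q(A)/u\to\zeta^d$ and $Q(V)/u\to2^{-d}(1-\zeta)^d$. In case (c), let $O$ and $V$ be closed left half-lines of measures $u$ and $(1-\zeta)u$, and let $A=O\setminus V$. In both cases the two properties hold when $\zeta>0$ is fixed and small enough.

Now let $C$ be whichever of $A\times(t',\infty)$ and $A\times(-\infty,-t')$ has the larger $\mu$-measure. Put $a=(\frac12+2\delta)h$ and

$$\nu=a\,\mu(\cdot\,|\,C)+(1-a)\,\mu(\cdot\,|\,O^c\times R^1).$$

For $x\in V$, the ball given by the first property has $\nu$-mass $a<h$, so it lies in $B_x$. Hence every point of $M_x$ has absolute value greater than $t'$. By (30) and 2°,

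$$H^-(\nu)\ge t'Q(V)-\int_V|\xi|\,dQ\ge\varepsilon$$

for large $n$. Therefore

$$\overline I_n\le nD(\nu)\le-n\log(1-u)+na\log\frac{2a}{c_1p}\le(1+o(1))R_n(\kappa\varepsilon')+O(k_n).$$

The last term is negligible by (VI). By (29) we may let $\varepsilon'\downarrow\varepsilon$, and obtain $\overline I_n\le(1+o(1))R_n(\kappa\varepsilon)$. The lower bound in (9) now gives (13). ∎

## § 3. Some Remarks

**1.** Consider an additive model satisfying 2°, in which $X$ has a density, and assume (2). Write $G(t)=P(|Y-\xi(X)|>t)$ and $b=\sup|\xi|$. Then

$$uG(\varepsilon/u+b)\le p_\varepsilon(u)\le uG(\varepsilon/u-b).$$

If $G(t)=t^{-\alpha+o(1)}$ with $\alpha>0$, the choice $u=k_n/n$ is asymptotically optimal in (11). The leading term does not depend on $\varepsilon$, so (12) and (13) agree. In every dimension,

$$-\log P(H_n\ge\varepsilon)\sim\frac\alpha2\,k_n\log\frac n{k_n}.$$

If $-\log G(t)\sim t^\alpha$, minimizing $nu+\frac12k_n(\varepsilon/u)^\alpha$ gives

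$$R_n(\varepsilon)\sim\Big(1+\frac1\alpha\Big)\Big(\frac{\alpha k_n}2\Big)^{1/(1+\alpha)}(n\varepsilon)^{\alpha/(1+\alpha)}.$$

The speed is thus $\sqrt{nk_n}$ for Laplace noise and $n^{2/3}k_n^{1/3}$ for normal noise. For $d=1$ the displayed expression is the exact exponent. For $d\ge2$ we have determined its constant only to within a factor $2^{d\alpha/(1+\alpha)}$.

**2.** In case (a) of Theorem 4, suppose that $E|Y|^{\beta}<\infty$ for some $\beta>1$. Then the speed is determined by the marginal distribution of $Y$. With $\Lambda(t)=-\log P(|Y|>t)$,

$$-\log P(H_n\ge\varepsilon)\asymp\inf_{t>0}\{n/t+k_n\Lambda(t)\}.$$

Indeed, put $t=\varepsilon/u$. A Besicovitch cover by balls of mass $u$ has at most $\gamma/u$ members, so

$$ue^{-\Lambda(t)}/\gamma\le p_\varepsilon(u)\le e^{-\Lambda(t)}.$$

For the upper estimate, use the left inequality for $u\ge h$. This restriction raises the infimum of $nu+\frac12k_n\Lambda(\varepsilon/u)$ by at most $k_n=o(R_n(\varepsilon))$.

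For the lower estimate, use $\log(1/h)\le\log(1/u)+u/h$. The expression in (11) is then at least

$$\tfrac12nu+\tfrac12k_n\{\Lambda(t)-\log(t/\varepsilon)\},$$

and $\Lambda(t)\ge\beta\log t$ for large $t$.

**3.** The condition in Theorem 3 can be evaluated at its boundary. Let $X$ be standard exponential and $Y=e^{aX}$, with $0<a<1$. Under (2), the rate (4) holds for all $\varepsilon$ if and only if $a\le\frac12$.

If $a>\frac12$, a single point at $z>r$ contributes $e^{az-(r+z)/2}$ to (10), so $\omega(r)=\infty$.

If $a\le\frac12$, let $x_1<x_2<\cdots$ be the first coordinates in $\Pi$ that exceed $x_0=r$. The values of $x$ to the right of their selected point contribute at most $\int_r^\infty e^{-x/2}dx$. Those to the left contribute at most

$$\sum_je^{x_j/2}\big(e^{-(x_{j-1}+x_j)/2}-e^{-x_j}\big)=\sum_j\big(e^{-x_{j-1}/2}-e^{-x_j/2}\big)\le e^{-r/2}.$$

Hence $\omega(r)\le3e^{-r/2}$. Since $R_n=o(n)$ here, the example also shows that (13) fails without some hypothesis such as (a), (b) or (c).

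**4.** For Euclidean distance, Theorem 2 yields the bound (3) of [1] under weaker conditions. Assume 1°, 2° and (2). Let $f(x)$ be the largest absolute value of a conditional quantile of order $\frac12\pm\delta_0$, and suppose that $Ef(X)<\infty$ for one $\delta_0\in(0,\frac12)$.

If $\liminf\underline I_n/k_n=0$, there are distributions $\nu$ as in (IV) with $D(\nu)=o(h)$. Since $\Delta^2(\nu,\mu)\le D(\nu)$, (I) 4 shows that $\nu^x-\mu^x\to0$ uniformly in $x$ and over closed half-lines. For large $n$, every positive $t\in M_x$ therefore satisfies

$$\tfrac12-\tfrac12\delta_0\le\mu^x([t,\infty))\le\tfrac12-\delta_0+A_hf(x)/t.$$

Negative $t$ are treated in the same way. Thus $T\le2A_hf/\delta_0$, which contradicts (23) by uniform integrability. So (3) holds.

**5.** The order of $\rho$ in Theorem 1 cannot be lowered, even for intervals. Let $\mu$ be uniform on $[0,1]$. Let $\Gamma$ consist of the distributions that vanish on some subinterval of length $\log n/(2n)$. The largest spacing of the sample is asymptotic to $\log n/n$ in probability, so $P(\mu_n\in\Gamma)\to1$.

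If $\rho^2=o(\log n/n)$, then every $\nu\in\Gamma^\rho$ satisfies

$$nD(\nu)\ge n\Delta^2(\nu,\mu)\ge(\tfrac12-o(1))\log n.$$

The right side of (6) would then tend to zero, which is impossible.
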